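\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hp}{\hat{p}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short and Corrected Regret Analysis of Greedy Mirror Descent\\
for Concave Utility Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave utility reinforcement learning (CURL) asks for a policy whose state-action
distributions minimize a convex loss. Moreno, Br\'eg\`ere, Gaillard and Oudjane proposed
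Greedy MD-CURL for its online version, and stated a regret bound that depends only
logarithmically on the number of states. We give a short analysis of this algorithm, based
on a telescoping identity, Jensen's inequality and Hoeffding's lemma. We do not obtain the
published bound for all convex losses, because it is false in that generality: we exhibit a
fixed convex loss for which no algorithm satisfies it. For linear losses fixed in advance, we
prove the bound with its published constants. For arbitrary convex losses, we prove it with
the same optimization term, the same $O(\sqrt{T}\log T)$ rate, and a corrected estimation
term whose dependence on the number of states is optimal. The offline convergence rate of
MD-CURL follows from the same argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

The concave utility reinforcement learning (CURL) problem is
\begin{equation}\label{eq:curl}
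\min_{\pi}\ \Big\{F(\mu^{\pi,p}):=\sum_{n=1}^N f_n(\mu_n^{\pi,p})\Big\}.
\end{equation}
Here $\mu_n^{\pi,p}$ is the law of the $n$-th state-action pair under the policy $\pi$, in a
Markov decision process (MDP) with finite state space $\X$, finite action space $\A$ and
transition kernel $p$. Each $f_n$ is convex and $\ell$-Lipschitz for $\|\cdot\|_1$, and we
write $L:=\ell N$. Linear losses give ordinary reinforcement learning.

\paragraph{Online extension of CURL:}
In the online problem, the loss $F^t$ changes over $T$ episodes. The dynamics are a known
function of an external noise with unknown law, and $M$ agents are observed in each episode.
\citet{MBGO} designed Greedy MD-CURL for this setting. It has a learning rate $\tau$ and
mixing parameters $\alpha_t\in(0,1/2)$. Define $b>0$ by
\begin{equation}\label{eq:b}
b^2:=N\log|\A|+2\sum_{t=1}^T\Big[N\alpha_t+\frac{N^2}{t}\log\frac{|\A|}{\alpha_t}
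+N^2\Big(\frac1t+\alpha_t\Big)^2\Big].
\end{equation}
Their main result, Theorem~5.4, asserts that for $\tau=b/(L\sqrt T)$ the regret satisfies,
with probability $1-\delta$,
\begin{equation}\label{eq:published}
R_T\le 2\ell Nb\sqrt T+2\ell N^2\sqrt{\frac{2T}{M}\log\frac{N|\X||\A|T}{\delta}},
\end{equation}
so that $R_T=O(\sqrt T\log T)$ when $\alpha_t=1/T$.

\paragraph{Contribution 1:}
We give a short, self-contained analysis of the same algorithm with the same parameters
(Theorem~\ref{thm:main}). It proves \eqref{eq:published} for linear losses fixed in advance.
For all convex losses, it gives the first term of \eqref{eq:published} unchanged and a
corrected second term, hence the rate $O(\sqrt T\log T)$.

The original proof views the algorithm as mirror descent on a polytope that moves with the
estimated kernel. It needs a Bregman representation of the regularizer, its strong convexity,
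a three-point inequality, and a bound on its gradient to pay for the motion of the comparator.
We keep the comparator in the true MDP, where it does not move, and need none of these steps.

\paragraph{Contribution 2:}
We show that the correction is necessary. Even with $N=1$, two actions and a fixed, known
convex loss, every learner can be forced to have regret of order
$\min\{T,\sqrt{|\X|T/M}\}$ with constant probability (Theorem~\ref{thm:lower}). Thus
\eqref{eq:published} is false for general convex losses, and our corrected term has the
right order in $|\X|$, $T$ and $M$.

\section{Related Work}\label{sec:related}

The analysis of \citet{MBGO} was extended to dynamic regret by
\citet[Appendix~G]{MetaCURL}, and to general slowly varying kernels by
\citet[Lemma~2.1]{OECRL}. The underlying soft Bellman update goes back at least to
\citet{Rawlik} and \citet{Azar}. \citet{NJG} related it to mirror descent with the
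conditional entropy.

In policy optimization, weighting local regrets by the comparator's distribution is the
method of \citet{EKM}. Identity~\eqref{eq:tel} below is a form of the value difference lemmas
of \citet{KL02}, \citet{Cai} and \citet{Shani}. The closest argument to ours is in
\citet[Section~5.3]{LT}, who study linear losses with bandit feedback and an optimistic
kernel. They telescope log-ratios of policies and bound the soft value by Jensen's
inequality. Lemma~\ref{lem:step} consists of these same two steps, except that we keep the
model error, which optimism lets them discard, and we conclude with Hoeffding's lemma.

On the statistical side, the union bound over sign vectors follows \citet{Weissman}. The
independence between a transition estimate and the values at later steps is a known way to
save a factor $\sqrt{|\X|}$ \citep{ZCLD,TCS}. Our lower bound uses the method of
\citet{Assouad}. What we add is the resulting analysis of Greedy MD-CURL for convex losses,
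and the counterexample.

\section{Problem Formulation}\label{sec:setting}

Write $[N]:=\{1,\dots,N\}$ and fix an initial law $\mu_0$ on $\X\times\A$. A policy
$\pi=(\pi_n)_{n\in[N]}$ and a kernel $q=(q_n)_{n\in[N]}$ induce the distributions
\begin{equation}\label{eq:flow}
\mu_0^{\pi,q}:=\mu_0,\qquad
\mu_n^{\pi,q}(x,a):=\sum_{y\in\X\times\A}\mu_{n-1}^{\pi,q}(y)\,q_n(x|y)\,\pi_n(a|x).
\end{equation}
For sequences, $\langle z,\mu\rangle:=\sum_{n=1}^N\langle z_n,\mu_n\rangle$. For
$U:\X\to\mathbb R$, let $q_nU(y):=\sum_x q_n(x|y)U(x)$. A function of $x$ is also regarded as
a function of $(x,a)$, and terms with index $N+1$ are zero. As in \citet{MBGO}, $\nabla f_n$
denotes a (sub)gradient with $\|\nabla f_n\|_\infty\le\ell$.

\paragraph{Online learning setting.}
The dynamics are $x_n=g_n(x_{n-1},a_{n-1},\epsilon_n)$, where $g_n$ is known and the law
$h_n$ of $\epsilon_n$ is not. Thus $p_n(\cdot|y)$ is the law of $g_n(y,\epsilon_n)$. In
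episode $t$, the learner sends a policy $\pi^t$ to $M$ agents and observes their noises
$\epsilon_n^{j,t}\sim h_n$, which are independent across $(n,j,t)$. It then receives the
function $F^t=\sum_n f_n^t$, where each $f_n^t$ is convex and $\ell$-Lipschitz. The regret is
\[
R_T:=\sum_{t=1}^T\big[F^t(\mu^{\pi^t,p})-F^t(\mu^*)\big],\qquad \mu^*:=\mu^{\pi^*,p},
\]
where $\pi^*$ minimizes $\sum_tF^t(\mu^{\pi,p})$. In general, $F^t$ may depend on the
observations. We say that we are in the \emph{linear case} when
$F^t(\mu)=\langle z^t,\mu\rangle$ and $\nabla F^t=z^t$, for an arbitrary deterministic
sequence $(z^t)$.

\paragraph{Two tools.}
The first is Hoeffding's lemma \citep{Hoeffding}: if $|Y|\le c$, then
$\E e^{s(Y-\E Y)}\le e^{s^2c^2/2}$ for all real $s$. The second is an identity. For any
kernels $p,q$, any policy $\pi$ and any functions $U_1,\dots,U_N$ on $\X$,
\begin{equation}\label{eq:tel}
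\sum_{n=1}^N\langle\mu_n^{\pi,p},\,U_n-q_{n+1}U_{n+1}\rangle
=\langle\mu_0,q_1U_1\rangle+\Err^q(\pi,U),
\end{equation}
where
\[
\Err^q(\pi,U):=\sum_{n=1}^N\langle\mu_{n-1}^{\pi,p},\,(p_n-q_n)U_n\rangle .
\]
To prove it, substitute
$\langle\mu_n^{\pi,p},U_n\rangle=\langle\mu_{n-1}^{\pi,p},p_nU_n\rangle$, which follows from
\eqref{eq:flow}, and shift the index in the terms containing $q$.

\section{MD-CURL as exponential weights}\label{sec:offline}

\subsection{The update}

One step of MD-CURL takes a positive policy $\sigma$, a kernel $q$ and a loss vector $z$. For
$n=N,\dots,1$ and all $(x,a)$, it computes
\begin{equation}\label{eq:update}
\begin{gathered}
Q_n:=z_n+q_{n+1}V_{n+1},\qquad
V_n(x):=-\frac1\tau\log\sum_a\sigma_n(a|x)\,e^{-\tau Q_n(x,a)},\\
\sigma_n^+(a|x):=\sigma_n(a|x)\,e^{\tau(V_n(x)-Q_n(x,a))},
\end{gathered}
\end{equation}
and it returns the policy $\sigma^+$. This is the update of \citet[Algorithm~2]{MBGO}, whose
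$\tilde Q$ is our $-Q$. Indeed, up to sign, their recursion minimizes
$\langle\nu,Q_n(x,\cdot)\rangle+\tau^{-1}\mathrm{KL}(\nu\|\sigma_n(\cdot|x))$ over laws $\nu$
on $\A$. This expression equals $V_n(x)+\tau^{-1}\mathrm{KL}(\nu\|\sigma_n^+(\cdot|x))$, so
its minimum is $V_n(x)$.

\subsection{A one-step inequality}

\begin{lemma}\label{lem:step}
Suppose that $\|z_n\|_\infty\le\ell$ for all $n$. Then, for every policy $\pi$,
\[
\langle z,\mu^{\sigma,q}-\mu^{\pi,p}\rangle
\le\frac{\tau L^2}{2}+\frac1\tau\Big\langle\mu^{\pi,p},\log\frac{\sigma^+}{\sigma}\Big\rangle
-\Err^q(\pi,V).
\]
\end{lemma}

\begin{proof}
Let $v:=\langle\mu_0,q_1V_1\rangle$. By \eqref{eq:update},
$V_n-q_{n+1}V_{n+1}=z_n+\tau^{-1}\log(\sigma_n^+/\sigma_n)$. Hence \eqref{eq:tel} with $U=V$
reads
\begin{equation}\label{eq:soft}
\langle z,\mu^{\pi,p}\rangle
+\frac1\tau\Big\langle\mu^{\pi,p},\log\frac{\sigma^+}{\sigma}\Big\rangle=v+\Err^q(\pi,V).
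\end{equation}
It remains to bound $v$ from below. Jensen's inequality gives
$e^{-\tau v}\le\langle\mu_0,q_1e^{-\tau V_1}\rangle$ and, for $n<N$,
\[
e^{-\tau V_n(x)}\le\sum_a\sigma_n(a|x)\,e^{-\tau z_n(x,a)}\,
\big(q_{n+1}e^{-\tau V_{n+1}}\big)(x,a).
\]
For $n=N$, equality holds with the last factor omitted. Chaining these bounds gives
$e^{-\tau v}\le\E e^{-\tau Y}$, where $Y:=\sum_nz_n(x_n,a_n)$ is the loss of a trajectory
drawn from $(\mu_0,\sigma,q)$. Since $|Y|\le L$ and $\E Y=\langle z,\mu^{\sigma,q}\rangle$,
Hoeffding's lemma yields $v\ge\langle z,\mu^{\sigma,q}\rangle-\tau L^2/2$. Insert this in
\eqref{eq:soft}.
\end{proof}

When $p$ is known, MD-CURL starts from a positive policy $\pi^0$ and obtains $\pi^{k+1}$ from
\eqref{eq:update} with $(\sigma,q,z)=(\pi^k,p,\nabla F(\mu^{\pi^k,p}))$. We recover the
offline rate of \citet[Theorem~4.2]{MBGO} with its constant.

\begin{corollary}\label{cor:offline}
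Let $\pi^*$ solve \eqref{eq:curl}, let $\mu^*:=\mu^{\pi^*,p}$, and suppose that
$\Gamma_0:=\langle\mu^*,\log(\pi^*/\pi^0)\rangle$ is positive (otherwise $\pi^0$ is already
optimal). For $\tau=L^{-1}\sqrt{2\Gamma_0/K}$,
\[
\min_{0\le k<K}F(\mu^{\pi^k,p})-F(\mu^*)\le L\sqrt{2\Gamma_0/K}.
\]
\end{corollary}

\begin{proof}
Here $\Err^p=0$. By convexity and Lemma~\ref{lem:step}, the $K$ optimality gaps sum to at
most $K\tau L^2/2+\tau^{-1}\langle\mu^*,\log(\pi^K/\pi^0)\rangle$. The last inner product is
at most $\Gamma_0$, because $\langle\mu^*,\log(\pi^*/\pi^K)\rangle$ is a nonnegative
combination of KL divergences. Divide by $K$.
\end{proof}

\section{Online learning with Greedy MD-CURL}\label{sec:online}

\subsection{Learning the model}

The first estimate $\hp^1$ is the uniform kernel. After episode $t$, the learner uses
\[
\hp_n^{t+1}(\cdot|y):=\frac1{Mt}\sum_{r=1}^t\sum_{j=1}^M\delta_{g_n(y,\epsilon_n^{j,r})}.
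\]
For a \emph{fixed} function $\phi:\X\to[-1,1]$, Hoeffding's lemma applied to the $Mt$
independent terms gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(s\sqrt{Mt}\,(p_n-\hp_n^{t+1})\phi(y)\Big)\le e^{s^2/2}
\qquad\text{for all }y\in\X\times\A,\ s\in\mathbb R.
\end{equation}
We also use that consecutive estimates are close.

\begin{lemma}\label{lem:drift}
Let $\alpha\in[0,1]$, and let $\pi,\pi'$ be policies with $\pi'\ge(1-\alpha)\pi$ entrywise.
Then $\|\mu_n^{\pi',\hp^{t+1}}-\mu_n^{\pi,\hp^t}\|_1\le2N(\alpha+1/t)$ for all $n\in[N]$ and
$t\ge1$.
\end{lemma}

\begin{proof}
Call the two distributions $\nu'$ and $\nu$. Since $\hp^{t+1}\ge(1-1/t)\hp^t$,
Equation~\eqref{eq:flow} gives $\nu'\ge c\nu$ with
$c:=(1-\alpha)^n(1-1/t)^n\ge1-N(\alpha+1/t)$. Therefore
$\|\nu'-\nu\|_1=2\sum_y(\nu-\nu')_+(y)\le2(1-c)$.
\end{proof}

\subsection{Policy update}\label{sec:policy}

Greedy MD-CURL starts from the uniform policy $\pi^1$, as the original proof also requires.
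After episode $t$, it sets
\[
\mu^t:=\mu^{\pi^t,\hp^t},\qquad z^t:=\nabla F^t(\mu^t),\qquad
\tilde\pi^t:=(1-\alpha_t)\pi^t+\alpha_t/|\A|,
\]
and obtains $\pi^{t+1}$ from \eqref{eq:update} with
$(\sigma,q,z)=(\tilde\pi^t,\hp^{t+1},z^t)$. We write $Q^t,V^t$ for the functions computed in
this step, and $\Err_t:=\Err^{\hp^{t+1}}$.

For the analysis, let $u^t:=\nabla F^t(\mu^{\pi^t,p})$ and define the ordinary value
functions
\[
W_n^t(x):=\sum_a\pi_n^t(a|x)\,\big(u_n^t+\hp_{n+1}^{t+1}W_{n+1}^t\big)(x,a).
\]
Apply \eqref{eq:tel} with $(\pi,q,U)=(\pi^t,\hp^{t+1},W^t)$. Its left-hand side is
$\langle u^t,\mu^{\pi^t,p}\rangle$. Subtracting the same identity with $\hp^{t+1}$ in place
of $p$ gives
\begin{equation}\label{eq:sim}
\langle u^t,\mu^{\pi^t,p}-\mu^{\pi^t,\hp^{t+1}}\rangle=\Err_t(\pi^t,W^t).
\end{equation}
The number $V_n^t(x)$ lies between the minimum and the maximum of $Q_n^t(x,\cdot)$, and
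$W_n^t(x)$ is an average. By backward induction,
\begin{equation}\label{eq:range}
\|V_n^t\|_\infty\le\ell_n\quad\text{and}\quad\|W_n^t\|_\infty\le\ell_n,
\qquad\text{where }\ell_n:=\ell(N-n+1).
\end{equation}

\begin{lemma}\label{lem:indep}
In the linear case, $\pi_n^t$, $V_n^t$ and $W_n^t$ depend only on the noises of steps $m>n$.
\end{lemma}

\begin{proof}
The policy $\pi^1$ and the vectors $u^t=z^t$ are deterministic. The functions
$Q_n^t,V_n^t,W_n^t$ and $\pi_n^{t+1}$ are computed from $z^t$, $(\pi_m^t)_{m\ge n}$ and
$(\hp_m^{t+1})_{m>n}$. The claim follows by induction on $t$.
\end{proof}

In particular, the estimates $\hp_1^t$ of the first transition affect no policy in the linear
case. \emph{In that case we set $\hp_1^t:=p_1$ for all $t$.} This changes neither the regret
nor the proof of Lemma~\ref{lem:drift}, and it removes the term $n=1$ from $\Err_t$.

\subsection{Regret analysis}

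We split the regret as $R_T=R_T^{MDP}+R_T^{policy}$, where
\[
R_T^{MDP}:=\sum_{t=1}^T\big[\Err_t(\pi^t,W^t)-\Err_t(\pi^*,V^t)\big]
\]
collects the estimation errors and $R_T^{policy}$ is the remainder. Let $d\le|\X|$ be the
largest support size among the laws $p_n(\cdot|y)$. It is also at most the number of values
that the noise can take, and the algorithm does not need to know it.
Propositions~\ref{prop:mdp} and~\ref{prop:policy} bound the two terms and lead to the
following theorem.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $\alpha_t\in(0,1/2)$ and $\tau=b/(L\sqrt T)$, with $b$ as in
\eqref{eq:b}. Greedy MD-CURL has the following guarantees.
\begin{enumerate}
\item[(i)] For arbitrary convex $\ell$-Lipschitz losses $f_n^t$, with probability at least
$1-\delta$,
\[
R_T\le2\ell Nb\sqrt T+2\ell N(N+1)\sqrt{\frac{2T}M\log\frac{2^d|\X||\A|}\delta}.
\]
\item[(ii)] In the linear case, with probability at least $1-\delta$,
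\[
R_T\le2\ell Nb\sqrt T+2\ell N(N-1)\sqrt{\frac{2T}M\log\frac{2|\X||\A|}\delta}.
\]
\end{enumerate}
\end{theorem}

Part (ii) implies \eqref{eq:published}, since its last term vanishes if $N=1$, and $2\le NT$
otherwise. Part (i) implies \eqref{eq:published} once $T\ge(2^d|\X||\A|/\delta)^4$. For
$\alpha_t=1/T$ we have $b=O(\log T)$, so part (i) gives $R_T=O(\sqrt T\log T)$ for every
fixed MDP and $\delta$.

\subsubsection{Bounding $R_T^{MDP}$}

\begin{proposition}\label{prop:mdp}
Let $\tau>0$ and $\alpha_t\in[0,1/2]$. With probability at least $1-\delta$, $R_T^{MDP}$ is
at most the last term in Theorem~\ref{thm:main}(i). In the linear case, the same holds with
the last term in Theorem~\ref{thm:main}(ii).
\end{proposition}

\begin{proof}
For $i=(t,n,U)$ with $t\in[T]$, $n\in[N]$ and $U\in\{V,W\}$, define
\[
c_i:=\frac{\ell_n}{\sqrt{Mt}},\qquad
\xi_i:=\frac1{c_i}\big\|(p_n-\hp_n^{t+1})U_n^t\big\|_\infty .
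\]
In the linear case we omit $n=1$; if also $N=1$, then $R_T^{MDP}=0$ and we are done. We have
$R_T^{MDP}\le\sum_ic_i\xi_i$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the total weight
$C:=\sum_ic_i$ is at most $2\ell N(N+1)\sqrt{T/M}$ in general, and at most
$2\ell N(N-1)\sqrt{T/M}$ in the linear case.

We claim that $\E e^{s\xi_i}\le\kappa e^{s^2/2}$ for $s>0$, where $\kappa:=2^d|\X||\A|$ in
general and $\kappa:=2|\X||\A|$ in the linear case.

In general, $\hp_n^{t+1}(\cdot|y)$ is almost surely carried by the support of
$p_n(\cdot|y)$. By \eqref{eq:range}, $\xi_i$ is then at most the maximum of
$\sqrt{Mt}\,(p_n-\hp_n^{t+1})\phi(y)$ over the pairs $(y,\phi)$ in which $\phi$ takes values
$\pm1$ on that support and $0$ elsewhere. There are at most $\kappa$ such pairs. Bound the
maximum of the exponentials by their sum and apply \eqref{eq:mgf}.

In the linear case, condition on the noises of steps $m>n$. This fixes $U_n^t$ by
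Lemma~\ref{lem:indep}, and does not change the law of $\hp_n^{t+1}$. The same argument then
applies with only the two functions $\phi=\pm U_n^t/\ell_n$. This proves the claim.

By Jensen's inequality, the average $\bar\xi:=\sum_ic_i\xi_i/C$ also satisfies
$\E e^{s\bar\xi}\le\kappa e^{s^2/2}$. For $s=\sqrt{2\log(\kappa/\delta)}$, Markov's
inequality gives $\mathbb P(\bar\xi>s)\le\kappa e^{-s^2/2}=\delta$. Outside this event,
$R_T^{MDP}\le Cs$.
\end{proof}

\subsubsection{Bounding $R_T^{policy}$}

\begin{proposition}\label{prop:policy}
Let $\tau>0$ and $\alpha_t\in[0,1/2]$. For every realization of the noises,
\[
R_T^{policy}\le\frac{\tau L^2T}2+\frac N\tau\Big(\log|\A|+2\sum_{t=1}^T\alpha_t\Big)
+2LN\sum_{t=1}^T\Big(\alpha_t+\frac2t\Big).
\]
\end{proposition}

\begin{proof}
We use convexity, then Lemma~\ref{lem:drift} with $\alpha=0$ and with $\alpha=\alpha_t$, and
finally \eqref{eq:sim} and Lemma~\ref{lem:step}:
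\begin{align*}
&F^t(\mu^{\pi^t,p})-F^t(\mu^*)
\le\langle u^t,\mu^{\pi^t,p}-\mu^t\rangle+\langle z^t,\mu^t-\mu^*\rangle\\
&\quad\le\langle u^t,\mu^{\pi^t,p}-\mu^{\pi^t,\hp^{t+1}}\rangle
+\langle z^t,\mu^{\tilde\pi^t,\hp^{t+1}}-\mu^*\rangle+2LN\Big(\alpha_t+\frac2t\Big)\\
&\quad\le\Err_t(\pi^t,W^t)-\Err_t(\pi^*,V^t)+\frac{\tau L^2}2
+\frac1\tau\Big\langle\mu^*,\log\frac{\pi^{t+1}}{\tilde\pi^t}\Big\rangle
+2LN\Big(\alpha_t+\frac2t\Big).
\end{align*}
Sum over $t$. Since $\tilde\pi^t\ge(1-\alpha_t)\pi^t\ge e^{-2\alpha_t}\pi^t$, we have,
entrywise,
\[
\sum_{t=1}^T\log\frac{\pi^{t+1}}{\tilde\pi^t}
\le\log\frac{\pi^{T+1}}{\pi^1}+2\sum_{t=1}^T\alpha_t\le\log|\A|+2\sum_{t=1}^T\alpha_t .
\]
The result follows because $\mu^*$ does not depend on $t$ and has total mass $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $|\A|=1$, then $R_T=0$. If $b>\sqrt T$, then $R_T\le2LT\le2Lb\sqrt T$. Otherwise
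$L\le1/\tau$ and $\log(|\A|/\alpha_t)\ge1$. Together with the arithmetic--geometric mean
inequality, this gives
\[
2LN\Big(\alpha_t+\frac1t\Big)+\frac{2LN}t
\le\frac{\tau L^2}2+\frac{2N^2}\tau\Big(\alpha_t+\frac1t\Big)^2
+\frac{2N^2}{\tau t}\log\frac{|\A|}{\alpha_t}.
\]
By Proposition~\ref{prop:policy} and \eqref{eq:b},
$R_T^{policy}\le\tau L^2T+b^2/\tau=2\ell Nb\sqrt T$. Adding the bound of
Proposition~\ref{prop:mdp} completes the proof.
\end{proof}

\begin{remark}\label{rem:nomix}
Mixing with the uniform policy is not needed. For $|\A|\ge2$, $\alpha_t=0$ and
$\tau=L^{-1}\sqrt{2N\log(|\A|)/T}$, Proposition~\ref{prop:policy} gives
$R_T^{policy}\le L\sqrt{2NT\log|\A|}+4LN(1+\log T)$. With Proposition~\ref{prop:mdp}, the
regret is then $O(\sqrt T)$ for every fixed MDP and $\delta$.
\end{remark}

\section{Showcase counterexample}\label{sec:lower}

The concentration result of \citet[Lemma~5.1]{MBGO} concerns a fixed test function, as does
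\eqref{eq:mgf}. The proof of their Proposition~5.5 applies it to functions that depend on the
observed noises through the policies and the gradients. Lemma~\ref{lem:indep} justifies such
a step in the linear case. We now show that no other argument can give \eqref{eq:published}
for general convex losses. The reason is that a convex loss can require the learner to
reproduce the unknown noise law in $\|\cdot\|_1$.

\subsection{Environment}

Let $N=1$, $\A=\{0,1\}$ and $\X=[S]\times\{0,1,\star\}$ for an integer $S\ge1$. The state is
the noise itself: $g_1(x,a,\epsilon)=\epsilon$. For $\theta\in[0,1]^S$, its law is
\[
h_\theta(i,\star):=\frac1{2S},\qquad h_\theta(i,1):=\frac{\theta_i}{2S},\qquad
h_\theta(i,0):=\frac{1-\theta_i}{2S}.
\]
In every episode, the loss is
\[
f(\mu):=\sum_{i=1}^S\Big|\mu\big((i,\star),1\big)-\sum_{a\in\A}\mu\big((i,1),a\big)\Big|.
\]
It is convex and does not depend on $\theta$. It is $1$-Lipschitz for $\|\cdot\|_1$, because
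each coordinate of $\mu$ appears at most once. Under $h_\theta$,
\begin{equation}\label{eq:loss}
f(\mu_1^{\pi,p})=\frac1{2S}\sum_{i=1}^S\big|\pi_1(1|(i,\star))-\theta_i\big|,
\end{equation}
so the best policy has loss zero.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $S,M,T\ge1$. For every learner, possibly randomized and knowing $f$ in advance, there is
a $\theta\in[0,1]^S$ such that, with probability at least $1/7$,
\[
R_T\ge\frac1{64}\min\Big\{T,\sqrt{ST/M}\Big\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Take $M=1$, $S=T$, $\alpha_t=1/T$ and $\delta=1/10$. The right-hand side of
\eqref{eq:published} is $O(\sqrt T\log T)$, whereas $R_T\ge T/64$ with probability at least
$1/7>\delta$. Hence \eqref{eq:published} fails for all large $T$. The nondifferentiability of
$f$ plays no role: replacing each $|w|$ by $\sqrt{w^2+(ST)^{-2}}$ gives a smooth, convex,
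$1$-Lipschitz loss, and changes the regret of any policy sequence by at most $1$.

In this environment $d\le|\X|=3S$, so for fixed $\delta$ the last term in
Theorem~\ref{thm:main}(i) is $O(\sqrt{ST/M})$. It matches Theorem~\ref{thm:lower} up to a
constant factor whenever $S\le MT$.

\section{Conclusion and future work}

The offline rate of MD-CURL and the regret of Greedy MD-CURL both follow from the one-step
inequality of Lemma~\ref{lem:step}. The published regret bound holds for linear losses fixed
in advance. For general convex losses, its optimization term and its rate in $T$ remain
valid, but in the worst case the estimation term must grow like the square root of the number
of possible successors of a state-action pair.

We have not tried to optimize the dependence on $N$. It would also be useful to know which
classes of nonlinear losses allow a logarithmic dependence on the number of states.

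\appendix
\section{Proof of Theorem~\ref{thm:lower}: lower bound on $R_T$}\label{app:lower}

Let $\eta:=\frac12\min\{1,\sqrt{S/(MT)}\}$ and
$\Theta:=\{\frac{1-\eta}2,\frac{1+\eta}2\}^S$. Call a pair $(t,i)\in[T]\times[S]$ \emph{bad}
for $\theta$ if $|\pi_1^t(1|(i,\star))-\theta_i|\ge\eta/2$. Let $B\in[0,1]$ be the fraction
of pairs that are bad for the true parameter. By \eqref{eq:loss}, $R_T\ge\eta TB/4$.

Fix $(t,i)$, and let $\theta,\theta'\in\Theta$ differ exactly in coordinate $i$. Since
$\eta\le1/2$,
\[
\mathrm{KL}(h_\theta\|h_{\theta'})=\frac\eta{2S}\log\frac{1+\eta}{1-\eta}\le\frac{2\eta^2}S .
\]
The learner's policies are functions of the $MT$ noises and of independent randomness whose
law does not depend on the parameter. The two laws of these variables have KL divergence at
most $2MT\eta^2/S\le1/2$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their
total variation distance is at most $1/2$. As $|\theta_i-\theta_i'|=\eta$, the pair $(t,i)$
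is always bad for at least one of $\theta$ and $\theta'$. Therefore
\[
\mathbb P_\theta\big((t,i)\text{ is bad for }\theta\big)
+\mathbb P_{\theta'}\big((t,i)\text{ is bad for }\theta'\big)\ge\frac12 .
\]
Averaging over $\theta\in\Theta$ and over $(t,i)$ shows that $\E_\theta B\ge1/4$ for some
$\theta$. Since $B\le1$,
\[
\frac14\le\E_\theta B\le\frac18+\frac78\,\mathbb P_\theta\Big(B\ge\frac18\Big).
\]
Thus, with probability at least $1/7$, we have $B\ge1/8$ and
$R_T\ge\eta T/32=\frac1{64}\min\{T,\sqrt{ST/M}\}$. \qed

\end{document}
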